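# On the exponential gap between maximum-depth and maximum-violation cover inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** We compare, in the worst case, the number of cuts with which a pure cutting-plane method optimizes over the cover-inequality closure of a 0-1 knapsack problem when it adds, at each iteration, one inequality of maximum depth or one of maximum violation. Experiments by Catanzaro, Coniglio and Furini favor the depth. We show that each criterion can be exponentially worse than the other, however ties are broken. On one family of instances with $n$ items, the violation needs at most 7 cuts and the depth needs $2^{\Omega(n)}$. On another, the depth needs fewer than $n$ cuts and the violation needs $2^{\Omega(n)}$. More generally, any two distinct $\ell$-norm distances are exponentially separated in both directions. Our instances have a single knapsack constraint, with coefficients of exponential magnitude and polynomial encoding length. Every linear program encountered has a unique optimal solution, and every minimal cover defines a facet of the knapsack polytope.

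**Keywords** Knapsack Problem · Cover Inequalities · Cutting Plane Generation · Cut Selection · Lower Bounds

## 1 Introduction

A cutting-plane method must decide which violated inequality to add. Two common criteria are the *violation* of the inequality and its *depth*, that is, the Euclidean distance from the current point to its hyperplane [2, 7]. For *cover inequalities* [6], Catanzaro, Coniglio and Furini [4] gave an exact algorithm for maximum-depth separation and used it to compare three methods. On their testbed, maximizing the violation (`MaxV`) took 103,198 cuts and maximizing the depth (`MaxD`) took 47,316. Maximizing the violation and then making the cover minimal (`MaxV+`) took 50,629. These figures suggest that the depth is never much worse than the violation, and that `MaxV+` is always a good substitute for `MaxD`.

In this work, we show that both statements fail by an exponential factor, already for a single knapsack constraint. Our main result (Theorem 1, proved in Sections 5 and 6) applies to the distances induced by any two distinct $\ell$-norms, the violation being the case $\ell=1$ and the depth the case $\ell=2$. It gives instances on which the first distance leads to fewer than $n$ cuts and the second to $2^{\Omega(n)}$, for every way of breaking ties. For `MaxV+` exactly as described in [4], we obtain sharper figures (see Section 4). It can need one cut where `MaxD` needs $2^{(n-1)/3}$, and more than $2^n/(8n)$ cuts where `MaxD` needs one. The latter gap is the largest possible up to a factor $O(\sqrt n)$. All the constructions use exponentially large coefficients of polynomial encoding length.

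The closest earlier results that we know of concern other settings. The simplex method is exponential under Dantzig's rule [10] and under the steepest-edge rule [8], which are analogues of the two criteria. However, it only retains a basis, whereas the methods studied here reoptimize over all the cuts generated so far. Kelley's method also keeps its cuts and can be exponentially slow on a nonpolyhedral convex function [12, Section 3.3.2]. Basu et al. [3] give a planar example in which a greedy choice of split cuts does not converge. Cheng and Basu [5] show that selecting root cuts by their bound improvement can lead to exponentially larger branch-and-bound trees, and Gu, Nemhauser and Savelsbergh [9] prove exponential bounds on the tree size in the presence of lifted cover inequalities. We are not aware of an earlier worst-case comparison of depth and violation for cover inequalities.

## 2 On the cutting-plane methods under comparison

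Let $N$ be a set of $n$ items with positive integer profits $p_j$ and weights $w_j\le c$. The *Knapsack Problem* (KP) is
$$\max\{p\cdot y:\ w\cdot y\le c,\ y\in\{0,1\}^N\}.$$
For a vector $v$ and a set $S$, we write $v(S):=\sum_{j\in S}v_j$. A set $C$ with $w(C)>c$ is a *cover*, and its inequality is $y(C)\le |C|-1$. At a point $\bar y$, with $q_j:=1-\bar y_j$, the violation of this inequality is $1-q(C)$.

A *run* of the cutting-plane method starts from the Linear Programming (LP) relaxation of the KP. At each iteration, it solves the current LP and adds one violated cover inequality, stopping if there is none. Cuts are never removed.

The $\ell$-norm distance from a point to a hyperplane is the violation divided by the dual norm of the normal vector [11]. For a violated cover inequality, it equals
$$\frac{1-q(C)}{|C|^{\alpha}},\qquad \alpha:=1-\frac1\ell\in[0,1]. \tag{1}$$
An *$\alpha$-run* is a run that always adds an inequality maximizing (1), with ties broken arbitrarily. Thus, `MaxD` produces a $\frac12$-run. For $\alpha>0$, all the selected covers are minimal, since deleting an item decreases the denominator and does not decrease the numerator (see [4, Proposition 1] for $\alpha=\frac12$).

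Following the description in [4, Section 7], `MaxV` selects a most violated cover containing all the items with $q_j=0$. `MaxV+` then scans these items by non-increasing weight, and deletes each one whose deletion leaves a cover. Both methods produce $0$-runs. So does any other way of making the cover minimal, including the choice of a most violated cover of minimum cardinality.

**Theorem 1** *Fix distinct $\alpha,\beta\in[0,1]$. For every $d\ge1$, there is a KP instance with $n=O(d)$ items and encoding length polynomial in $d$ on which:*

1. *every $\beta$-run generates at least $2^d$ cuts;*
2. *every $\alpha$-run reaches an optimal solution of the KP with fewer than $n$ cuts, and with at most 7 if $\beta>0$;*
3. *every LP solved in any run has a unique optimal solution, and every minimal cover defines a facet of the knapsack polytope.*

*The constants in the size bounds depend only on $\alpha$ and $\beta$.*

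Part 3 follows from Propositions 1 and 2. Parts 1 and 2 are proved in Propositions 6, 7 and 8, which treat the cases $\alpha<\beta$, $0<\beta<\alpha$, and $\beta=0$.

## 3 On the iterates of a class of knapsack instances

In this section, we build instances whose iterates can be read off a lexicographic covering problem. The knapsack constraint is used to keep some items at $y_j=0$ until the others have reached prescribed values.

Let $M=\{1,\dots,m\}$ be a set of items with positive integer weights, and let $B$ be a positive integer. We call $T\subseteq M$ *sufficient* if $w(T)\ge B$. We split $M$ into consecutive *blocks*, and group the blocks into consecutive *stages* $M_1,M_2,\dots$.

For $\xi\in\mathbb R^M$, let $e_j(\xi)$ be the sum of $\xi_i$ over the items $i\ge j$ in the block of $j$. We write $\xi\prec\xi'$ if $(e_1(\xi),\dots,e_m(\xi))$ is lexicographically smaller than $(e_1(\xi'),\dots,e_m(\xi'))$. This is a total order. It compares two vectors on the first block where they differ, starting from their sums on that block.

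Finally, let $\tau\in\mathbb Q^M_+$ be a *target* having some coordinate larger than 1. We call these data a *scheme* if
$$\sum_{j\in M_1}w_j(1-\xi_j)\ge B\qquad\text{for all }\xi\in[0,1]^M\text{ with }\xi\prec\tau. \tag{2}$$

For a family $\mathcal T$ of sufficient sets, let
$$Q(\mathcal T):=\{\xi\in\mathbb R_+^M:\ \xi(T)\ge1\ \text{ for all }T\in\mathcal T\}.$$
Minimizing $e_1,\dots,e_m$ in turn shows that $Q(\mathcal T)$ has a $\prec$-*least point*, which is a vertex. Every vertex lies in $[0,1]^M$, and hence differs from $\tau$. It also vanishes outside the sets of $\mathcal T$ and, by Cramer's rule, its coordinates have a common denominator of at most $m!$.

**Proposition 1** *For every scheme, there is a KP instance on $N=\{0\}\cup M$, of encoding length polynomial in that of the scheme, whose covers are the sets $\{0\}\cup T$ with $T$ sufficient and which has the following property. At any iteration of any run, let $\mathcal T$ be the family of sufficient sets generated so far and let $\xi$ be the least point of $Q(\mathcal T)$. Then the LP has a unique optimal solution $\bar y$, which is as follows.*

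*(i) If $\xi\succ\tau$, then $\bar y_0=0$ and $\bar y_j=1$ for all $j\in M$, and the run stops.*

*(ii) If $\xi\prec\tau$, let $M_k$ be the first stage on which $\xi$ and $\tau$ differ, and let $A:=M_1\cup\dots\cup M_k$. Then*
$$\bar y_0=\eta:=\frac{c-w(A)}{w_0-w\cdot\xi}\in(0,1),\qquad q_j=\eta\,\xi_j\ \ (j\in A),\qquad q_j=1\ \ (j\in M\setminus A).$$

*Proof* Scalar products are taken over $M$. Let $\Delta\ge\max\{m!,\max_j\tau_j\}$ be the least integer for which $\Delta\tau$ is integral, and set
$$K:=4m\Delta^3,\qquad w_0:=K^{m+1}w(M),\qquad c:=w_0+B-1.$$
Since $w(M)\le c$, the covers are as claimed. Let $\lambda_m:=\Delta$. For $j<m$, let $\lambda_j:=K\lambda_{j+1}$ if $j$ and $j+1$ belong to the same stage, and $\lambda_j:=Kw_0\lambda_{j+1}$ otherwise. We define the profits by
$$p\cdot x=\sum_{j\in M}\lambda_je_j(x)\quad\text{for all }x\in\mathbb R^M,\qquad p_0:=p\cdot\tau.$$
They are positive integers of polynomial encoding length.

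Let $x\prec x'$, where each of the two vectors is $\tau$ or a vertex of $Q(\mathcal T)$, and let $j$ be the first index with $e_j(x)\neq e_j(x')$. Then $e_j(x')-e_j(x)\in[\Delta^{-2},m\Delta]$. The later indices contribute to $p\cdot(x'-x)$ at most $2m\Delta\lambda_j/K=\lambda_j/(2\Delta^2)$ in absolute value. Therefore,
$$2\lambda_j/K\le p\cdot(x'-x)\le K\lambda_j/2. \tag{3}$$
In particular, $\xi$ minimizes $p\cdot x$ over $Q(\mathcal T)$.

Up to the constant $p(M)$, the LP in the variables $y_0\in[0,1]$ and $q\in[0,1]^M$ reads
$$\max\{p_0y_0-p\cdot q:\ \ w_0y_0-w\cdot q\le c-w(M),\ \ q(T)\ge y_0\ \ (T\in\mathcal T)\}.$$
If $y_0>0$, then $q/y_0\in Q(\mathcal T)$. In case (i), we have $p\cdot\xi>p_0$ by (3). The objective is then negative at every feasible point other than $y_0=0$, $q=0$, which proves (i).

We prove (ii) by induction on the iterations. Adding constraints can only increase $\xi$ in the order $\prec$, so $k$ does not decrease as long as $\xi\prec\tau$. A violated cover contains no item with $q_j=1$. By induction, all the sets of $\mathcal T$ are thus contained in $A$, and all the vertices of $Q(\mathcal T)$ vanish outside $A$.

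Let $\sigma$ be the smallest $\lambda_j$ with $j\in M_k$, and let
$$\mu:=\frac{p_0-p\cdot\xi}{w_0-w\cdot\xi},\qquad \tilde p_j:=p_j-\mu w_j\quad(j\in M).$$
By (3), the numerator of $\mu$ lies in $[2\sigma/K,\,K^m\sigma/2]$. Its denominator lies in $[w_0/2,w_0]$. Hence,
$$\frac{2\sigma}{Kw_0}\le\mu\le\frac{\sigma}{K\,w(M)}.$$
For $j\notin A$, we have $p_j<2\sigma/(Kw_0)$, so $\tilde p_j<0$. For $j\in A$, we have $p_j\ge\sigma$, so $\tilde p_j>0$. Every vertex $x\ne\xi$ of $Q(\mathcal T)$ satisfies $\tilde p\cdot(x-\xi)\ge2\sigma/K-\mu w(M)>0$. Thus, $\sum_{j\in A}\tilde p_jx_j$ is minimized over $Q(\mathcal T)$ exactly by the points that agree with $\xi$ on $A$.

Since $\tilde p\cdot\xi=p_0-\mu w_0$, the LP objective equals
$$\mu\,(w_0y_0-w\cdot q)+\Big(y_0\,\tilde p\cdot\xi-\sum_{j\in A}\tilde p_jq_j\Big)+\sum_{j\in M\setminus A}|\tilde p_j|\,q_j .$$
The first term is largest exactly when the knapsack constraint is tight. The second is at most 0, with equality exactly when $q=y_0\xi$ on $A$. The third is largest exactly when $q=1$ outside $A$. These three conditions determine the point in (ii). By (2), we have $w(A)-w\cdot\xi\ge B$, so $0<\eta<1$ and the point is feasible. □

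In case (ii), we say that the run is *in stage $k$*, and we call $\xi(T)$ the *cost* of $T$. The violated covers correspond to the sufficient sets $T\subseteq A$ of cost smaller than 1, which we also call *violated*. Among them, an $\alpha$-run selects one that maximizes the *score*
$$\frac{1-\xi(T)}{(|T|+1)^\alpha}. \tag{4}$$

The inequalities of the minimal covers of these instances cannot be strengthened by lifting the items outside the cover:

**Proposition 2** *In the instances of Proposition 1, every minimal cover defines a facet of the knapsack polytope.*

*Proof* Let $C$ be a minimal cover, so that $0\in C$ and $|C|\ge2$. The sets $C\setminus\{j\}$ for $j\in C$, and $(C\setminus\{0\})\cup\{j\}$ for $j\notin C$, fit into the knapsack. Their characteristic vectors are $n$ linearly independent points with $y(C)=|C|-1$. □

The least point can be computed one block at a time. We say that a set *ends* in the last block that it meets. Given the coordinates on the earlier blocks, those on a block are the least ones satisfying the constraints of the sets that end in it, because the sets that end later can be satisfied by later coordinates. This has two consequences.

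**(P1)** Adding a set does not change $\xi$ on the blocks preceding the one in which it ends.

**(P2)** Suppose that a block has three items, and that each set ending in it requires some pair of these items to have cost at least $r$, for a common $r>0$. If at most two pairs are constrained, then $\xi$ on the block is 0 or $r$ times a unit vector, so some pair has cost 0. If all three are constrained, then $\xi=r/2$ on the block.

The next proposition describes cuts that enumerate binary vectors one at a time, in the spirit of the canonical cuts of Balas and Jeroslow [1].

**Proposition 3** *Let the last $d$ blocks be singletons, with union $H=\{h_1,\dots,h_d\}$, and write $Z:=\{h\in H:\xi_h=0\}$. Let $r>0$, and consider an iteration at which no generated set meets $H$ and the least point is $\xi^\circ$. Suppose that, whenever $\xi=\xi^\circ$ outside $H$, $\xi$ has values in $\{0,r\}$ on $H$, and $Z\ne\emptyset$, the run adds a set $T$ of cost $1-r$ with $T\cap H=Z$. Then $Z$ first becomes empty after exactly $2^d-1$ further cuts.*

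*Proof* Give each $Y\subseteq H$ the number $\sum_{h_i\in Y}2^{d-i}$. We show by induction that, after $t\le 2^d-1$ further cuts, $Z$ has number $2^d-1-t$. These cuts end in $H$, so $\xi=\xi^\circ$ outside $H$ by (P1). By the induction hypothesis, they impose $\xi(Y)\ge r$ for all $Y$ of number at least $2^d-t$. Computing one coordinate at a time, we see that $\xi$ has values in $\{0,r\}$ on $H$. Such a vector is feasible exactly when its zero set contains none of these sets $Y$. The least one has the feasible zero set of largest number. This number is $2^d-1-t$, since passing to a subset does not increase the number. □

## 4 On the number of cuts of `MaxD` and `MaxV+`

We begin with two simple constructions for the methods of [4]. In both, $M$ consists of a sufficient set $F$ followed by $H=\{h_1,\dots,h_d\}$. All the blocks are singletons and there is one stage. The target is 0 on $F$ and an integer $\theta\ge2$ on $H$. For $\xi\in[0,1]^M$, we have $\xi\prec\tau$ exactly when $\xi=0$ on $F$, so (2) holds.

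The least point is always binary. Hence, the violated sets are the sufficient subsets of $F\cup Z$, and they all have cost 0. `MaxD` selects a smallest one, while `MaxV+` deletes items from $F\cup Z$. A run stops exactly when it has added a subset of $F$.

**Proposition 4** *For all $d\ge1$ and $\theta\ge2$, there is a KP instance with $n=3d+1$ items, all but one of weight 1 or 2, on which `MaxV+` generates one cut and `MaxD` generates exactly $2^d$. The cut of `MaxV+` closes the integrality gap. The first $2^d-1$ cuts of `MaxD` close at most a fraction $1/\theta$ of it.*

*Proof* Let $F$ have $2d$ items of weight 1, give weight 2 to the items of $H$, and let $B:=2d$. At the first iteration, `MaxV+` deletes all of $H$ and adds $F$.

A sufficient set with $i$ items of $H$ has at least $2d-i$ items, and this bound is attained. The smallest sufficient subsets of $F\cup Z$ therefore contain $Z$. By Proposition 3 with $r=1$, `MaxD` adds $2^d-1$ sets, after which it adds $F$.

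Before this last cut, the LP value exceeds the optimal value $p(M)$ of the KP by $\eta\,(p_0-p\cdot\xi)$. The factor $\eta$ is smallest at the first iteration, where $\xi=0$, and $p\cdot\xi\le p(H)=p_0/\theta$. This proves the last claim. □

*Example 1* For $d=2$, much smaller coefficients than those of Proposition 1 suffice. Let $c=103$, $w_0=100$ and $p_0=6$. Let $f_1,\dots,f_4$ have weight 1 and profit 10, and let $h_1,h_2$ have weight 2 and profits 2 and 1. The items $f_i$ stay at value 1, and `MaxD` proceeds as follows, up to the choice of these items in the covers.

| Iteration | $\bar y_0$ | $\bar y_{h_1}$ | $\bar y_{h_2}$ | Deepest cover |
|---|---|---|---|---|
| 1 | $95/100$ | $1$ | $1$ | $\{0,h_1,h_2\}$ |
| 2 | $95/98$ | $1$ | $3/98$ | $\{0,h_1,f_1,f_2\}$ |
| 3 | $95/98$ | $3/98$ | $1$ | $\{0,h_2,f_1,f_2\}$ |
| 4 | $95/96$ | $1/96$ | $1/96$ | $\{0,f_1,f_2,f_3,f_4\}$ |
| 5 | $0$ | $1$ | $1$ | none |

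`MaxV+` adds the fourth cover at once. □

**Proposition 5** *For every $d\ge2$, there is a KP instance with $n=d+\lceil\log_2d\rceil+2$ items on which `MaxD` generates one cut and `MaxV+` generates exactly $2^d>2^n/(8n)$.*

*Proof* Let $k:=\lceil\log_2d\rceil$. Give weight $d$ to the items of $H$, let $F$ have one item of weight $2^i(d+1)$ for each $i\in\{0,\dots,k\}$, and let $B:=d^2$. The heaviest item of $F$ is sufficient on its own and no item of $H$ is. Hence, `MaxD` adds a singleton of $F$ and stops.

For $Z\ne\emptyset$, the excess $w(F\cup Z)-B$ is at most $w(F)$. `MaxV+` scans $F$ first, and these deletions reduce the excess to its remainder modulo $d+1$. As $d|Z|-d^2\equiv-|Z|-1$, this remainder is $d-|Z|<d$, so no item of $Z$ is deleted. By Proposition 3 with $r=1$, `MaxV+` adds $2^d-1$ sets, and then a subset of $F$. Finally, $2^n=2^{d+k+2}<8d\,2^d$. □

The minimal covers form an antichain, so there are at most $\binom{n}{\lfloor n/2\rfloor}=O(2^n/\sqrt n)$ of them by Sperner's theorem [13]. Proposition 5 is therefore best possible up to a factor $O(\sqrt n)$.

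Both propositions depend on the order in which `MaxV+` deletes items, because all the violated covers have the same violation. In the next two sections, we use several stages to remove this dependence.

## 5 On instances where the depth is slow for every tie-breaking rule

In both constructions of this section, the first stage fixes three items at cost $\frac12$. A run must then choose between a large cover and a small cover with half its violation.

**Proposition 6** *Fix $0\le\alpha<\beta\le1$. For every $d\ge1$, there is a scheme with $O(d)$ items on which every $\alpha$-run reaches case (i) of Proposition 1 within 7 cuts and every $\beta$-run generates more than $2^d$ cuts.*

*Proof* Choose a rational $\rho$ with $\rho^\alpha<2<\rho^\beta$, so that $\rho>2$. Choose an integer $\kappa\ge3$ such that $\rho\kappa$ is an integer and $\big(\frac{\rho\kappa-1}{\kappa+1}\big)^\beta>2$. Let $L:=\kappa(d+1)$ and $B:=\rho L$. The items, in order, are as follows. The set $G$ is a block and all the other blocks are singletons.

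| Items | Number | Weight | Stage | Target |
|---|---|---|---|---|
| $F$ | $B$ | $1$ | 1 | $0$ |
| $G$ | $3$ | $B-L$ | 1 | $1/2$ |
| $u$ | $1$ | $2$ | 2 | $1/2$ |
| $H$ | $d$ | $2$ | 3 | $2$ |

For every nonnegative $\xi\prec\tau$, the sufficient set $F$ has cost 0. This gives (2), and shows that a run can only stop in case (i).

*Stage 1.* The smallest sufficient sets are the three pairs in $G$. By (P2), a run with a positive exponent adds these pairs and enters stage 2. A $0$-run only adds sets of cost 0. If such a set $T$ misses $G$, the run stops after adding it. Otherwise, $T$ imposes the new constraint $\xi(T\cap G)\ge1$. There are seven constraints of this form, and together they force $\xi\succ\tau$. Thus, at most six cuts are added in stage 1 without ending the run.

*Stage 2.* On entering this stage, we have $\xi_u=0$. The violated sets either miss $G$ and have cost 0, or contain one item of $G$ and have cost $\frac12$. The smallest covers of these two kinds contain $u$, and have $B$ and $L+1$ items, respectively. As $(B/(L+1))^\alpha\le\rho^\alpha<2$, an $\alpha$-run selects a set of the first kind. This forces $\xi_u=1$ or $\xi(F)>0$, so $\xi\succ\tau$. The run has generated at most 7 cuts.

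For a $\beta$-run, note that any cover missing $G$ has at least $B-d$ items, and that
$$\Big(\frac{B-d}{L+2}\Big)^\beta\ge\Big(\frac{\rho\kappa-1}{\kappa+1}\Big)^\beta>2.$$
In stages 2 and 3, such a cover therefore scores less than the cover formed by item 0, one item of $G$, and $L$ items of $F$. The $\beta$-run thus selects a smallest set of the second kind. This yields $\xi_u=\frac12$, and the run enters stage 3.

*Stage 3.* Suppose that $\xi$ is unchanged outside $H$ and has values in $\{0,\frac12\}$ on $H$. The selected set meets $G$ and has cost smaller than 1. It therefore consists of one item of $G$ and a smallest subset of $F\cup Z$ of weight at least $L$. Since $L\ge2d$, this subset contains $Z$. Proposition 3 with $r=\frac12$ gives $2^d-1$ cuts in addition to the first four. □

For $(\alpha,\beta)=(0,\frac12)$, Proposition 6 separates `MaxD` from every maximum-violation method. The next proposition is needed only to compare two positive exponents in the other direction.

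**Proposition 7** *Fix $0<\beta<\alpha\le1$. For every $d\ge1$, there is a scheme with $O(d)$ items on which every $\alpha$-run reaches case (i) of Proposition 1 with 4 cuts and every $\beta$-run generates more than $2^d$ cuts.*

*Proof* Choose a rational $\rho$ with $\rho^\beta<2<\rho^\alpha$. Choose an integer $\kappa\ge3$ such that $\rho\kappa$ is an integer and $\big(\frac{\rho\kappa-1}{\kappa+3}\big)^\alpha>2$. Let $P:=\kappa d$, $L:=(\rho-1)P>3d$, and $B:=10LP+3L$. The items are as follows, with $G$ the only block that is not a singleton.

| Items | Number | Weight | Stage | Target |
|---|---|---|---|---|
| $D$ | $P$ | $10L$ | 1 | $0$ |
| $F$ | $L$ | $1$ | 1 | $0$ |
| $G$ | $3$ | $2L$ | 1 | $1/2$ |
| $u$ | $1$ | $2L$ | 2 | $0$ |
| $H$ | $d$ | $2$ | 2 | $2$ |

For a nonnegative $\xi\prec\tau$, we have $\xi(D)=0$ and $\xi(G)\le\frac32$, which gives (2). A set is sufficient exactly when it contains $D$ and other items of total weight at least $3L$. By (P2), both runs first add the three sets formed by $D$ and a pair in $G$, and enter stage 2.

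Suppose that $\xi$ is unchanged outside $H$ and binary on $H$. The best violated sets meeting $G$ are $D\cup\{g,u\}$ with $g\in G$. They have cost $\frac12$ and give covers with $P+3$ items. The best violated sets missing $G$ consist of $D$, $u$, $Z$, and $L-2|Z|$ items of $F$. They have cost 0 and give covers with $\rho P+2-|Z|$ items. The ratio of the second cardinality to the first lies between $\frac{\rho\kappa-1}{\kappa+3}$ and $\rho$.

Hence, an $\alpha$-run adds some $D\cup\{g,u\}$, which forces $\xi_u=\frac12$ and $\xi\succ\tau$. A $\beta$-run selects sets of the second kind, and Proposition 3 applies with $r=1$. □

## 6 On instances where the violation is slow for every tie-breaking rule

The slow runs of Section 5 include items of cost 0 because these make the cover smaller. The violation is indifferent to the size of the cover, so we need a different mechanism. We make every item of cost 0 useful as a substitute for an item of positive cost, and obtain a doubling recursion of the Klee–Minty type [10].

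Fix $\alpha\in(0,1]$ and $d\ge1$. Let $P:=\lceil3\cdot2^{1/\alpha}\rceil$, $U_0:=(P+1)9^d$, and $U_i:=9^{d-i}$ for $i\in\{1,\dots,d\}$. Let $t_i:=2^{-i-1}$ and
$$B:=2U_0+P\,9^d+2\sum_{i=1}^dU_i+1.$$
The items, in order, are as follows. Each $G_i$ is a block and all the other blocks are singletons.

| Items | Number | Weight | Stage | Target |
|---|---|---|---|---|
| $D$ | $P$ | $9^d$ | 1 | $0$ |
| $G_i$, $i=0,\dots,d$ | 3 each | $2U_i$ | 1 | $t_i$ |
| $u$ | $1$ | $2U_0$ | 2 | $0$ |
| $H_i$, $i=1,\dots,d$ | 2 each | $U_i$ | 2 | $2$ |

For a nonnegative $\xi\prec\tau$, we have $\xi(G_0)\le\frac32$. Since $3U_0\ge B$, this gives (2).

We call $G_0\cup\{u\}$ *level 0*, and $G_i\cup H_i$ *level $i$* for $i\ge1$. The *load* of $T$ on level $i$ is the weight of its items on that level divided by $U_i$. In the sequence formed by level 0, $D$, and levels $1,\dots,d$, each item outweighs all the later groups together. Therefore, $T$ is sufficient exactly when it is *decided* at some level $i$, which means that:

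- its load is 2 on levels $0,\dots,i-1$ and at least 3 on level $i$; and
- if $i\ge1$, it contains $D$.

A set decided at level $i$ contains an item of $G_i$. We will repeatedly use the identity
$$t_i+t_{i+1}+\dots+t_{l-1}+2t_l=2t_i\qquad(i\le l). \tag{5}$$

**Proposition 8** *On this scheme, which gives $n=5d+P+5$ items, every $\alpha$-run reaches case (i) of Proposition 1 with exactly $3d+4$ cuts, and every $0$-run generates more than $2^d$ cuts.*

*Proof* Let $\xi^*$ be equal to $\tau$ on $M_1$ and to 0 on $M_2$.

*Step 1: every run enters stage 2, with $\xi=\xi^*$.* A subset of $M_1$ decided at level $i$ has one item in each of $G_0,\dots,G_{i-1}$ and at least two in $G_i$. By (5), its cost under $\xi^*$ is at least 1. Hence, $\xi\preceq\xi^*\prec\tau$ as long as only subsets of $M_1$ have been generated.

If $\xi\ne\xi^*$, the first block on which the two differ is some $G_i$, and $\xi(G_i)\le3t_i$. Some pair in $G_i$ then costs less than $2t_i$. Together with $D$ and one item from each of $G_0,\dots,G_{i-1}$, it forms a violated set. A run therefore cannot stop in stage 1. As it is finite, it reaches $\xi^*$.

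*Step 2: the $\alpha$-runs.* We show that an $\alpha$-run brings $G_0,\dots,G_d$ to their targets in this order, with three cuts each. Suppose that $G_0,\dots,G_{i-1}$ are at their targets and that no generated set meets a later level.

In stage 1, every violated set is then decided at level $i$ or later, and costs at least $1-2t_i$. Among the sets decided at these levels, the smallest consist of a pair in $G_i$, one item from each earlier $G_l$, and, if $i\ge1$, the set $D$. While some pair in $G_i$ has cost 0, the maximizers of (4) are the sets of this form whose pair has cost 0. By (P2) with $r=2t_i$, three cuts bring $G_i$ to its target.

After $3(d+1)$ cuts, we have $\xi=\xi^*$. The best violated sets decided at level 0 are $\{u,g\}$ with $g\in G_0$, of score $\frac12\,3^{-\alpha}$. The sets decided later contain $D$, so their score is less than $P^{-\alpha}\le\frac12\,3^{-\alpha}$. The run adds some $\{u,g\}$, which forces $\xi_u=\frac12$ and $\xi\succ\tau$.

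*Step 3: the cheapest sufficient sets.* Assume that $\xi=\xi^*$ outside $H_1\cup\dots\cup H_d$. We call a level $l\ge1$ *open* if both items of $H_l$ have cost 0, and *closed* if both have cost larger than $\frac12$.

Suppose that each of the levels $1,\dots,i-1$ is open or closed. Let $Y$ be the union of the sets $H_l$ over the open ones, and let
$$\gamma:=t_i+\sum_{1\le l<i,\ l\text{ closed}}t_l<\tfrac12.$$
Suppose also that one of the following holds:

(a) level $i$ is open and all the later levels are closed;

(b) one item of $H_i$ has cost 0 and the other has cost larger than $\frac12$.

We claim that every cheapest sufficient set $T$ satisfies
$$\xi(T)=\xi^*(T)=\gamma,\qquad T\cap(H_1\cup\dots\cup H_{i-1})=Y,\qquad T\cap H_i\ne\emptyset. \tag{6}$$

A sufficient set of cost $\gamma$ is formed by $D$, $u$, $Y$, one item of $G_l$ for each closed $l<i$, one item of $G_i$, and one item of $H_i$ of cost 0. So $\xi^*(T)\le\xi(T)\le\gamma<\frac12$. In particular, $T$ misses $G_0$ and all the items of cost larger than $\frac12$, and it is not decided at level 0.

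Consider the levels $l=1,\dots,i-1$ in turn. Suppose that $T$ is not decided before level $l$ and contains one item of $G_{l'}$ for each closed $l'<l$. Its load on level $l$ is at least 2. By (5), the part of $\gamma$ left after paying for these items is less than $t_l$ if $l$ is open, and less than $2t_l$ if $l$ is closed. In the first case, $T$ meets level $l$ exactly in $H_l$. In the second, it meets level $l$ exactly in one item of $G_l$. In both cases, it is not decided at level $l$. This proves the second statement of (6), and shows that $T$ spends at most $t_i$ on levels $i,\dots,d$.

If $T$ meets $G_i$, then $\xi^*(T)=\gamma$ and $T$ contains no other item of $G_i\cup\dots\cup G_d$. It must be decided at level $i$, so it meets $H_i$.

If $T$ misses $G_i$, then it contains $H_i$, and we are in case (a). The set $T$ is decided at some level $l>i$. As the later levels are closed, it contains one item from each of $G_{i+1},\dots,G_{l-1}$ and two items of $G_l$. By (5), these cost $2t_{i+1}=t_i$, so again $\xi^*(T)=\gamma$. This proves (6).

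*Step 4: the $0$-runs.* For $i\in\{1,\dots,d+1\}$, we say that the run is *ready at $i$* if $\xi=\xi^*$ outside $H_1\cup\dots\cup H_d$, each of the levels $1,\dots,i-1$ is open or closed, and the levels $i,\dots,d$ are open. Let $Y$ be as in Step 3. We prove the following by downward induction on $i$.

> A $0$-run that is ready at $i$ reaches, after at least $2^{d-i+2}-2$ further cuts, an iteration at which the levels $i,\dots,d$ are closed. All the sets added in between contain $Y$ and meet $H_i\cup\dots\cup H_d$.

By (P1), such sets do not change $\xi$ before $H_i$. For $i=d+1$, there is nothing to prove. For $i\le d$, the run goes through three phases.

In the first phase, the run is also ready at $i+1$, with level $i$ open. By induction, it closes all the later levels by adding sets that contain $Y\cup H_i$. Level $i$ stays open, so (a) holds at the end of this phase.

The second phase lasts until level $i$ is closed. While (a) or (b) holds, (6) shows that each added set imposes a constraint
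$$\xi(X)\ge1-\gamma,\qquad X\subseteq H_i\cup\dots\cup H_d,\quad X\cap H_i\neq\emptyset. \tag{7}$$
Any older set ending in $H_i$ was satisfied with $\xi(H_i)=0$. The two coordinates on $H_i$ are therefore determined by the constraints (7) with $X\subseteq H_i$, and each is 0 or $1-\gamma>\frac12$. The first set of this phase has $X\subseteq H_i$, because the later levels are closed. It raises exactly one of the two coordinates. From then on, (b) holds until both are raised. The run cannot stop in the meantime, since there is a sufficient set of cost $\gamma$. It therefore closes level $i$, after at least two cuts.

At this point, every generated constraint holds even if the coordinates on $H_{i+1}\cup\dots\cup H_d$ are set to 0:

- the sets added before the first phase were satisfied with the levels $i,\dots,d$ open;
- the sets of the first phase contain $H_i$, which now costs $2(1-\gamma)>1$;
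- the constraints (7) hold because both items of $H_i$ cost $1-\gamma$.

The least point thus vanishes on $H_{i+1}\cup\dots\cup H_d$, and the run is again ready at $i+1$, now with level $i$ closed. In the third phase, by induction, it closes the later levels a second time. The three phases take at least $2(2^{d-i+1}-2)+2=2^{d-i+2}-2$ cuts, which completes the induction.

By Step 1, every $0$-run becomes ready at 1, after at least one cut. It then generates at least $2^{d+1}-2\ge2^d$ further cuts. □

This completes the proof of Theorem 1. Taking $(\alpha,\beta)=(0,\frac12)$ in Proposition 6 and $\alpha=\frac12$, hence $P=12$, in Proposition 8, we obtain the following.

**Corollary 1** *For every $d\ge1$ and every tie-breaking rule:*

1. *on some KP instance with $O(d)$ items, `MaxV` and `MaxV+` generate at most 7 cuts and `MaxD` generates more than $2^d$;*
2. *on some KP instance with $5d+17$ items, `MaxD` generates $3d+4$ cuts and both `MaxV` and `MaxV+` generate more than $2^d$.*

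*The instances do not depend on the tie-breaking rule and have encoding length polynomial in $d$.*

## 7 Conclusions

We have shown that the advantage of maximum-depth cover inequalities observed in [4] does not extend to a worst-case guarantee. The number of cuts needed with the depth cannot be bounded by a polynomial in the input size and the number needed with the violation. The converse fails as well, so no method that returns a most violated cover can replace exact maximum-depth separation on all instances. The same holds for any two distinct $\ell$-norms, and the slow runs are not caused by multiple LP optima, unlucky tie-breaking, or dominated inequalities.

Our instances have exponentially large coefficients, so they do not contradict the experiments of [4], which use random data of moderate size. We leave open whether the two criteria can be exponentially separated when profits and weights are polynomially bounded and the LP optima are unique. We also do not know whether adding both a deepest and a most violated inequality at each iteration can be exponentially worse than the better of the two criteria alone.
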